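\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\providecommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\joint}{{\rm joint}}
\newcommand{\sepa}{{\rm sep}}
\newcommand{\locc}{{\rm LOCC}}

\begin{document}
\title{Spectrum estimation with separable measurements:\\
arbitrary priors and a threshold in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bagan, Ballester, Mu\~noz-Tapia and Romero-Isart showed that measuring $N$ copies of a qubit one at a time estimates its purity with the same average fidelity, to order $1/N$, as the best joint measurement. We extend this to the spectrum in any dimension $d$ and to every unitarily invariant prior. We then determine how large $N$ must be when $d$ grows. For the reduced state of a random pure state of $\mathbb C^d\otimes\mathbb C^K$, with $K\ge\kappa d$ and $\kappa>1$ fixed, joint measurements reach the Cram\'er--Rao infidelity $d/(2N)$ when $N\gg d^2K$. In this regime separable measurements match them if and only if $N\gg d^3K$. For all $N\ge d^{5/2}K$ the optimal separable infidelity is of order $d/N+d^4K/N^2$, and three adaptive rounds attain this order. A quantum memory can therefore reduce the error by a factor of order $\sqrt d$.
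\end{abstract}
\maketitle

Many properties of a quantum state, such as its purity or its entropy, depend only on its eigenvalues. The eigenvectors are then of no interest, yet an experimenter who handles one copy at a time has to learn them in order to know what to measure. This paper is about how much that costs.

Suppose that $N$ copies of an unknown state $\rho$ on $\mathbb C^d$ are available. We write $\lambda_1\ge\dots\ge\lambda_d$ for its eigenvalues, $u_i$ for its eigenvectors, and $P_i=|u_i\rangle\langle u_i|$. The task is to estimate the $\lambda_i$. For a qubit this is the estimation of the purity $r=\lambda_1-\lambda_2$.

The copies may be measured jointly, which requires a quantum memory, or separately, with classical communication between the measurements. Bagan, Ballester, Mu\~noz-Tapia and Romero-Isart~\cite{bagan} proved that for a qubit both kinds of protocol reach the average fidelity $1-1/(2N)+o(1/N)$. Their priors are isotropic, with a radial density that behaves like a power of $1-r$ near the pure states. We show that the two kinds agree to order $1/N$ in every fixed dimension, with no regularity assumption on the prior. Our main result is a necessary and sufficient condition for the agreement to survive, for random induced states, when the dimension grows with $N$.

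If $\rho$ is the reduced state of a bipartite pure state, its spectrum determines the entanglement of that state~\cite{acin,ballester}. Our results thus tell when the entanglement spectrum of a random pure state can be estimated optimally by single-copy measurements on the smaller party.

Later work has followed two lines. In fixed dimension, Ballester~\cite{ballester} showed that a two-step protocol attains the quantum Cram\'er--Rao bound for the spectrum at each fixed state. That convergence is pointwise, with constants that depend on the eigenvalue gaps. Lahiry~\cite{lahiry} obtained the leading Bayes risk of joint measurements for smooth spectral functionals and regular, absolutely continuous priors. In large dimension, the number of copies needed for the worst state has been studied for the spectrum~\cite{pttw,pstw,fow,bst} and for the purity~\cite{lee}. Those bounds hold up to constant or larger factors, so they do not decide when the ratio of the two errors tends to one. To our knowledge, that question has been open in growing dimension.

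We first formulate the problem and state the results. We then treat joint measurements and the Bayesian Cram\'er--Rao bound. The remainder is devoted to separable measurements: a protocol for fixed dimension, a protocol for growing dimension, and a matching lower bound.

In the Bayesian setting $\rho$ is drawn from a prior $\mu$, which we always take to be invariant under $\rho\mapsto U\rho U^\dagger$. A protocol consists of a POVM on $\rho^{\otimes N}$ and an estimate computed from the data $x$, in which we include any auxiliary randomness. The protocol is {\em joint} if the POVM is arbitrary. It is {\em separable} if the POVM is a coarse-graining of one of the form
\be
O(dx)=\bigotimes_{t=1}^N|v_t(x)\rangle\langle v_t(x)|\;\mathfrak m(dx),\qquad |v_t|=1,
\label{povm}
\ee
with $\mathfrak m$ a positive measure. It is {\em LOCC} if the copies are measured one after another, each with a POVM that may depend on the earlier outcomes. LOCC protocols are separable.

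We describe the spectrum by the unit vector $s=(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d})$ and its estimate by a vector $\hat s$ of the same kind. The figure of merit is
\be
f=2(s\cdot\hat s)^2-1=1-2\ell,\qquad \tfrac12|s-\hat s|^2\le\ell=1-(s\cdot\hat s)^2\le|s-\hat s|^2 .
\label{loss}
\ee
For $d=2$ this is the fidelity $r\hat r+\sqrt{1-r^2}\sqrt{1-\hat r^2}$ of Ref.~\cite{bagan}. We call $R=\E\ell$ the risk and $F=1-2R$ the average fidelity. Their optimal values in the three classes carry superscripts, so that $F^\locc\le F^\sepa\le F^\joint$. The choice $\hat s\propto\E(s|x)$ gives
\be
R\le\E\big[1-|\E(s|x)|^2\big]=\E\Var(s|x),
\label{bayes}
\ee
where the variance of a vector is the sum of the variances of its components.

In growing dimension we use the induced priors~\cite{zs}, for which $\rho$ is the reduced state of a Haar random pure state of $\mathbb C^d\otimes\mathbb C^K$. With respect to the flat measure on states,
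\be
\mu(d\rho)\propto(\det\rho)^{\nu}\,d\rho,\qquad \nu=K-d .
\label{prior}
\ee
For $d=2$ the radial density is proportional to $r^2(1-r^2)^\nu$, the form considered in Ref.~\cite{bagan}. Whenever we use~(\ref{prior}) we fix $\kappa>1$ and assume $K\ge\kappa d$. The letters $c,C$ then denote positive constants that depend only on $\kappa$, and $d$ is taken larger than such a constant.

We prove the following four statements.

({\em i})~Fix $d\ge2$. For every unitarily invariant prior, singular ones included,
\be
F^\joint-F^\locc=o(1/N).
\label{r1}
\ee
If the spectrum has a probability density, both fidelities equal $1-(d-1)/(2N)+o(1/N)$.

({\em ii})~For the prior~(\ref{prior}), let $d\to\infty$ and $N/(d^2K)\to\infty$. Then
\be
1-F^\joint=[1+o(1)]\,\frac d{2N}.
\label{r2}
\ee

({\em iii})~Under the assumptions of ({\em ii}),
\be
\frac{1-F^\sepa}{1-F^\joint}\to1\quad\text{if and only if}\quad\frac N{d^3K}\to\infty ,
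\label{r3}
\ee
and the same holds with $F^\locc$ in place of $F^\sepa$.

({\em iv})~For the prior~(\ref{prior}) and every $N\ge d^{5/2}K$,
\be
c\Big(\frac dN+\frac{d^4K}{N^2}\Big)\le1-F^\sepa\le1-F^\locc\le C\Big(\frac dN+\frac{d^4K}{N^2}\Big).
\label{r4}
\ee

The LOCC protocols in ({\em iii}) and ({\em iv}) have three rounds. As an example, for $K=2d$ joint measurements attain $d/(2N)$ once $N\gg d^3$, whereas separable ones need $N\gg d^4$.

%%%%%%%%%
\medskip

The proofs use three properties of the prior~(\ref{prior}), namely Eqs.~(\ref{edge}), (\ref{gaps}) and~(\ref{J}) below. We have $\rho=ZZ^\dagger/\tr ZZ^\dagger$, where $Z$ is a $d\times K$ matrix of independent standard complex Gaussians. If $\sigma$ is the vector of singular values of $Z$, then $s=\sigma/|\sigma|$ is independent of $|\sigma|$, and $|\sigma|^2$ is a Gamma variable of shape $dK$. Put
\[
\gamma=(dK)^{-1/2},\qquad \Delta=\gamma/d=(d^3K)^{-1/2},\qquad \chi=\lambda_1/\lambda_d .
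\]
Here $\gamma$ is the scale of the width of the spectrum and $\Delta$ that of the level spacing. Note that $1/(\chi d)\le\lambda_i\le\chi/d$.

For each fixed $\epsilon>0$, all the $\sigma_i$ lie within $(1+\epsilon)\sqrt d$ of $\sqrt K$, except with probability exponentially small in $d$~\cite{ht,as}. Taking $1+\epsilon<\sqrt\kappa$ gives the first of the bounds
\be
\Pr\big(\chi>C_0\ \text{or}\ \lambda_1-\lambda_d>C_0\gamma\big)\le e^{-cd},\qquad \E\big[\chi^{56};\chi>C_0\big]\le e^{-cd},
\label{edge}
\ee
with a constant $C_0\ge1$. For the second, note that $\chi\le\tr(ZZ^\dagger)\tr(ZZ^\dagger)^{-1}$. Each diagonal entry of $(ZZ^\dagger)^{-1}$ is the inverse squared distance of a row of $Z$ from the span of the others, hence the inverse of a Gamma variable of shape $\nu+1\ge cK$. Every fixed moment of $\chi$ is therefore at most polynomial in $d$, and the Cauchy--Schwarz inequality applies.

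The unordered singular values have density $\Psi^2$, where $\Psi$ is the Slater determinant of the orthonormal Laguerre functions $\varphi_k(y)\propto y^{\nu+1/2}L_k^{(\nu)}(y^2)e^{-y^2/2}$, $0\le k<d$, on $y>0$~\cite{forrester}. These satisfy
\[
-\varphi_k''+\big[y^2+(\nu^2-\tfrac14)y^{-2}\big]\varphi_k=(4k+2\nu+2)\varphi_k .
\]
The potential is at least $2\nu-1$. Every normalized $\varphi$ in their span thus obeys $\|\varphi'\|_2^2\le4d$ and $\|\varphi\|_\infty^2\le\|\varphi\|_2\|\varphi'\|_2\le2\sqrt d$. For the vector $\Phi=(\varphi_0,\dots,\varphi_{d-1})$ this gives $|\Phi(y)|^2\le2\sqrt d$ and $\int|\Phi(y+h)-\Phi(y)|^2dy\le4d^2h^2$. The two-point function of the $\sigma_i$ is
\[
|\Phi(y)|^2|\Phi(y')|^2-[\Phi(y)\cdot\Phi(y')]^2\le|\Phi(y)|^2\,|\Phi(y')-\Phi(y)|^2 .
\]
By integration, the expected number of gaps $\sigma_i-\sigma_{i+1}$ below $h$ is at most $3d^{5/2}h^3$. Hence $d^{-1}\sum_i\E(\sigma_i-\sigma_{i+1})^{-p}\le Cd^{p/2}$ for $p=14/5$. Dividing by $\E|\sigma|^{-p}\ge(dK)^{-p/2}$ yields $d^{-1}\sum_i\E(s_i-s_{i+1})^{-p}\le C(d^2K)^{p/2}$. Since $(\lambda_i-\lambda_{i+1})^2\ge(s_i-s_{i+1})^2/(\chi d)$, H\"older's inequality with exponents $21$ and $21/20$, together with~(\ref{edge}), proves the case $k=1$ of
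\be
\frac1d\sum_{i\le d-k}\E\left[\frac{\chi}{(\lambda_i-\lambda_{i+k})^2}\right]^{4/3}\le\frac C{(k\Delta)^{8/3}},\qquad k\ge1 .
\label{gaps}
\ee
The other cases follow from the convexity of $y^{-8/3}$, because $(\lambda_i-\lambda_{i+k})/k$ is an average of $k$ consecutive gaps.

Let $\pi$ be the density of $s$ on the unit sphere and $J=\E|\nabla\log\pi|^2$ its Fisher information. The Fisher information of $\sigma$ is $4\int|\nabla\Psi|^2=4\sum_k\|\varphi_k'\|_2^2\le16d^2$, and its angular part is $J\,\E|\sigma|^{-2}$. Therefore
\be
J\le16\,d^3K .
\label{J}
\ee

We also need the Brascamp--Lieb inequality~\cite{bl}. If $e^{-\mathcal U}$ is a smooth probability density on an open convex set and the Hessian $\nabla^2\mathcal U$ is positive definite, then
\be
\Var g\le\E\,\langle\nabla g,(\nabla^2\mathcal U)^{-1}\nabla g\rangle
\label{BL}
\ee
for every square-integrable $g$ with a locally square-integrable weak gradient. We shall apply it to eigenvalues and eigenprojectors. Outside the set of degenerate matrices, which has codimension three, their derivatives in a direction $X$ are
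\be
\partial_X\lambda_i=\tr P_iX,\qquad \partial_XP_i=\sum_{j\ne i}\frac{P_iXP_j+P_jXP_i}{\lambda_i-\lambda_j}.
\label{pert}
\ee
These are square-integrable by~(\ref{gaps}). The eigenprojectors are thus admissible in~(\ref{BL}), and so are their restrictions to almost every slice parallel to a given subspace.

%%%%%%%%%
\medskip

Consider first joint measurements. Following Keyl and Werner~\cite{kw}, we project $\rho^{\otimes N}$ onto the isotypic components labeled by the Young diagrams $m=(m_1\ge\dots\ge m_d)$ with $N$ boxes. As a function of $\rho$, the probability of $m$ is proportional to a Schur polynomial, and hence to the Haar average over $U$ of the highest-weight matrix element $\prod_k{\det}_k(U\rho U^\dagger)^{m_k-m_{k+1}}$~\cite{keyl}. Here ${\det}_k$ is the $k$th leading principal minor and $m_{d+1}=0$. Since the prior is invariant, omitting the average does not change the posterior law of the spectrum. By homogeneity, this is the law of the spectrum of $S/\tr S$, where $S>0$ has density proportional to
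\[
e^{-\tr S}(\det S)^\nu\prod_k{\det}_k(S)^{m_k-m_{k+1}} .
\]
The trace of $S$ is a Gamma variable of shape $N+dK$, independent of $S/\tr S$.

Write $S=LL^\dagger$ with $L$ lower triangular and with positive diagonal. The Jacobian is proportional to $\prod_aL_{aa}^{2(d-a)+1}$, so the entries of $L$ are independent, as in Bartlett's decomposition. Those below the diagonal are standard complex Gaussians, and $L_{aa}^2$ is a Gamma variable of shape $n_a=m_a+K-a+1\ge cd$. In this argument let $\sigma$ denote the singular values of $L$. Then $\Var(\sigma|m)\ge(N+dK)[1-|\E(s|m)|^2]$, and~(\ref{bayes}) gives $NR^\joint\le\E\Var(\sigma|m)$.

We apply~(\ref{BL}) to the entries of $L$. The inverse Hessian is diagonal. It equals $1/2$ for the off-diagonal entries and $w_a=L_{aa}^2/(2L_{aa}^2+2n_a-1)$ for the diagonal ones, and $\E|w_a-\frac14|\le C/\sqrt{n_a}$. Let $\alpha_i,\beta_i$ be unit singular vectors, with $L\beta_i=\sigma_i\alpha_i$ and $L^\dagger\alpha_i=\sigma_i\beta_i$. The gradient of $\sigma_i$ with respect to $L_{ab}$ has length at most $|\alpha_{ia}\beta_{ib}|$. The quantity
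\[
\tfrac12\sum_{a>b}|\alpha_{ia}\beta_{ib}|^2+\tfrac14\sum_a|\alpha_{ia}\beta_{ia}|^2
\]
becomes $1/4$ if $\beta_i$ is replaced by $\alpha_i$, so it is at most $\frac14+|\alpha_i-\beta_i|$. As $\sum_i|\alpha_{ia}\beta_{ia}|^2\le1$, we obtain
\[
NR^\joint\le\frac d4+C\sqrt d+\E\sum_i|\alpha_i-\beta_i| .
\]
Split $L=\Lambda+L_0$ into its diagonal and off-diagonal parts. Then $(\sigma_i+\Lambda)(\alpha_i-\beta_i)=L_0\beta_i-L_0^\dagger\alpha_i$ with $\Lambda\ge0$. Thus $\sum_i|\alpha_i-\beta_i|\le2\|L_0\|_2(\tr S^{-1})^{1/2}$, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Averaging over $m$ as well, $\E\|L_0\|_2^2\le d^2$ and $\E\tr S^{-1}=\E\tr\rho^{-1}/(N+dK-1)\le Cd^2/N$. Hence
\be
R^\joint\le\frac d{4N}\Big(1+\frac C{\sqrt d}+\frac{Cd}{\sqrt N}\Big).
\label{jointup}
\ee

The opposite bound comes from the van Trees inequality~\cite{gl}, the Bayesian form of the Cram\'er--Rao bound. We derive the version we need. Take any invariant prior for which $\pi$ is smooth, vanishes on the boundary of the region $s_1>\dots>s_d>0$, and has $J<\infty$. Let $p(x|\rho)$ be the likelihood and $I=\E|\nabla\log p|^2$, with the gradient taken in $s$ along the sphere at fixed eigenbasis. The tangent field $\hat s-(s\cdot\hat s)s$ has squared length $\ell$ and divergence $-(d-1)\,s\cdot\hat s$. Integrating by parts against $\pi p$ and using the Cauchy--Schwarz inequality, we get $(d-1)\,\E\,s\cdot\hat s\le\sqrt{R(I+J)}$. Since $\E\,s\cdot\hat s\ge1-R$,
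\be
R\ge\frac{(d-1)^2(1-R)^2}{I+J}.
\label{vt}
\ee
At fixed eigenbasis any measurement is a randomization of the multinomial counts of the eigenvectors, so $I\le4N(d-1)$. Equations~(\ref{J}), (\ref{jointup}) and~(\ref{vt}) now prove ({\em ii}). They also show that $R^\joint\ge cd/N$ for $N\ge d^2K$.

%%%%%%%%%
\medskip

We turn to separable measurements and begin with ({\em i}). Throughout its proof $d$ is fixed, the prior is any invariant one, and $C$ may depend on $d$. Such a prior need not have a regular expansion of $F^\joint$ to aim at. We therefore simulate the joint protocol itself, and use two simpler estimates to control the loss when the simulation fails.

The first estimate, $s^{(0)}$, uses $d$ rounds of $n$ copies and satisfies
\be
\E\big(|s^{(0)}-s|^4\,\big|\,\rho\big)\le C/n^2\quad\text{for every }\rho .
\label{safe}
\ee
It treats the large eigenvalues first, as is done in adaptive tomography~\cite{mahler,chen}. Each round starts from a subspace, initially $\mathbb C^d$. Let $\tau$ be the compression of $\rho$ to it, and let $t=\|\tau\|$ be its operator norm. Measure $n$ copies with a fixed finite informationally complete POVM of the subspace, completed by the projector on its complement. Linear inversion gives an unbiased Hermitian estimate $\tau+\xi$. This is an average of independent bounded matrices, each nonzero with probability at most $dt$. Hence $\E\|\xi\|^2\le Ct/n$ and $\E\|\xi\|^4\le C(t^2/n^2+t/n^3)$. Using the first bound for $t\le1/n$ and the second otherwise, we find that $h=\|\xi\|/\sqrt{t+\|\xi\|}$, with $0/0=0$, obeys $\E h^4\le C/n^2$. Let $y$ be the largest eigenvalue of $\tau+\xi$ and $e$ a corresponding unit eigenvector. Record $\sqrt{\max(y,0)}$ and pass to the part of the subspace orthogonal to $e$, where the compression is $\tau'$.

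The recorded number and the eigenvalues of $\sqrt{\tau'}$ form a list which, after sorting, is within $Ch$ of the spectrum of $\sqrt\tau$. Indeed, if $\|\xi\|\ge t/4$, all the numbers involved are at most $Ch$. Otherwise $g=\sqrt\tau e$ has $|g|^2\ge t/2$, and $|g|$ is within $Ch$ of $\sqrt y$. Let $B$ be the restriction of $\sqrt\tau$ to $e^\perp$, so that $B^\dagger B=\tau'$ and $|B^\dagger g|\le\|\xi\|$. Projecting the columns of $B$ orthogonally to $g$ gives a matrix $B'$ with $\|B-B'\|_2\le\|\xi\|/|g|\le Ch$. The singular values of $(g,B')$ are $|g|$ and those of $B'$. The claim follows because singular values are Lipschitz functions of the matrix. After $d$ rounds we sort and normalize the recorded numbers, which proves~(\ref{safe}). We fix $0<\epsilon<1/4$ and take $n=\lfloor\epsilon N/d\rfloor$.

The second estimate, $s^{(1)}$, comes from the two-step scheme of Refs.~\cite{gm,bagan,ballester}. Tomography on $\lceil N^{3/4}\rceil$ copies gives a Hermitian estimate of $\rho$ whose error is at most $N^{-1/3}$ with probability tending to one. Declare an eigenvalue of this estimate to be zero if it is below $N^{-1/4}$, and two consecutive ones to be equal if they differ by less than $N^{-1/4}$. For each fixed $\rho$, with probability tending to one, this identifies the multiplicities $d_1,\dots,d_k$ of the distinct positive eigenvalues. Let $q_1,\dots,q_k>0$ be the total weights of their eigenspaces in $\rho$. Measure $N_1=\lfloor(1-2\epsilon)N\rfloor$ new copies with the first $k-1$ estimated spectral projectors and the complement of their sum.

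The first-order change of an isolated spectral projector is block off-diagonal, so the outcome probabilities are $q_j+O(N^{-2/3})$, with a constant depending on $\rho$. The relative entropy between the counts and the multinomial law ${\rm Mult}(N_1,q)$ is then $O(N^{-1/3})$, and their total variation distance tends to zero. To form $s^{(1)}$, divide each observed frequency equally among its $d_j$ eigenvalues, append zeros, take square roots and sort. By the central limit theorem, $4(1-2\epsilon)N|s^{(1)}-s|^2$ converges in law to a chi-square variable with $k-1$ degrees of freedom.

The third estimate, $s^{(2)}$, imitates a joint protocol whose risk is at most $R^\joint+N^{-2}$. Preceding that protocol by a Haar random $U^{\otimes N}$ preserves its risk and makes the law of its output depend only on the spectrum. For diagonal $\rho$, the state $\rho^{\otimes N}$ is a mixture, with weights ${\rm Mult}(N,q)$, of states determined by the counts and the $d_j$. The output can therefore be sampled classically from the $d_j$ and one draw of ${\rm Mult}(N,q)$.

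We obtain an approximate draw by rescaling the counts already observed, a simple case of sample amplification~\cite{amplify}. Add independent uniform variables on $[-\frac12,\frac12]$ to the first $k-1$ counts, multiply by $N/N_1$ and round, making an arbitrary choice if the result is infeasible. By the local central limit theorem, the total variation error is asymptotically at most that between two Gaussians with equal means whose covariances differ by the factor $1-2\epsilon$. This is at most $C\epsilon$. The same bound then holds between $s^{(2)}$ and the output of the joint protocol.

To combine two estimates $s'$ and $s''$, let $[s',s'']_b$ equal $s'$ if $|s'-s''|\le2b/\sqrt N$, and $s''$ otherwise. Put $\mathcal D=N|s''-s|^2$. If $\mathcal D\le b^2$, the result is within $3b/\sqrt N$ of $s$, and at least as close to $s$ as $s'$ is. If $\mathcal D>b^2$, it is within $3|s''-s|$ of $s$. Since $\ell$ increases with the distance,
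\be
N\ell([s',s'']_b)\le\min\{N\ell(s'),9b^2\}+9\mathcal D\,\mathbf 1_{\{\mathcal D>b^2\}} .
\label{clip}
\ee
Our estimate is $[[s^{(2)},s^{(1)}]_{b_1},s^{(0)}]_{b_0}$. Applying~(\ref{clip}) twice bounds $N\ell$ by three terms. Those involving $s^{(2)}$ and $s^{(1)}$ are capped at $9b_1^2$ and $9b_0^2$, so our limiting bounds at fixed $\rho$ can be integrated over any prior by Fatou's lemma. The last term is controlled uniformly by~(\ref{safe}). Thus
\[
\limsup_{N\to\infty}N(R^\locc-R^\joint)\le C\big[\epsilon b_1^2+b_1^{-2}+(\epsilon b_0)^{-2}\big].
\]
Letting $b_0\to\infty$, $\epsilon\to0$ and $b_1\to\infty$, in this order, proves~(\ref{r1}).

In the same way, $[s^{(1)},s^{(0)}]_{b_0}$ shows that $\limsup NR^\locc\le(d-1)/4$. Suppose now that the spectrum has a density. Then $\mu$ can be approximated in total variation by invariant priors $\mu'$ for which $\sqrt\pi$ is smooth and compactly supported. Take the nearly optimal joint estimate $\hat s$ for $\mu$, and compute $s^{(0)}$ from at most $\epsilon N$ additional copies. By~(\ref{clip}), the risk $R'$ of $[\hat s,s^{(0)}]_{b_0}$ under $\mu'$ satisfies
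\[
NR'\le NR^\joint+9b_0^2\|\mu-\mu'\|_{\rm TV}+C(\epsilon b_0)^{-2}+o(1).
\]
By~(\ref{vt}), $\liminf NR'\ge(d-1)/[4(1+\epsilon)]$. Letting $\mu'\to\mu$, $b_0\to\infty$ and $\epsilon\to0$ completes the proof of~({\em i}).

%%%%%%%%%
\medskip

The argument above is not uniform in $d$. We return to the prior~(\ref{prior}) and construct a protocol that is. It spends more of its effort on pairs of levels that are close in the spectrum, since their eigenvectors are the hardest to tell apart. Put
\[
\theta(k)=d^{1/10}|k|^{9/10}.
\]
This function is subadditive, lies in $[1,d]$ for $0<|k|<d$, and satisfies $\sum_{0<|k|<d}1/\theta(k)\le20$. Given an ordered orthonormal basis $(e_a)$ and $0<\eta\le1/2$, set $\omega_{ab}=\eta/[20\,\theta(a-b)]$ for $a\ne b$, and $\omega_{aa}=1-\sum_{b\ne a}\omega_{ab}\ge1-\eta$. The operators
\be
\omega_{aa}|e_a\rangle\langle e_a|,\qquad \frac{\omega_{ab}}4|e_a+\zeta e_b\rangle\langle e_a+\zeta e_b|\quad(a<b,\ \zeta^4=1)
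\label{M}
\ee
form a POVM $\{M_y\}$. Any Hermitian $G$ can be written as $\sum_yc_yM_y$, where $c_y$ is $G_{aa}/\omega_{aa}$ or $2{\rm Re}(\zeta G_{ab})/\omega_{ab}$, respectively. Matrix elements refer to the basis $(e_a)$. The second moment $\sum_yc_y^2\tr\rho M_y$ equals
\be
V(G)=\sum_a\frac{\rho_{aa}|G_{aa}|^2}{\omega_{aa}}+\sum_{a\ne b}\frac{(\rho_{aa}+\rho_{bb})|G_{ab}|^2}{\omega_{ab}} .
\label{V}
\ee
We use the same formula for non-Hermitian $G$. It is additive over the Hermitian and anti-Hermitian parts.

The analysis rests on a converse to the van Trees inequality. Suppose that the last $n$ copies of an LOCC protocol are measured with~(\ref{M}), in a basis chosen from the earlier data. Let $g(\rho)$ be admissible in~(\ref{BL}), with $\partial_Xg=\tr GX$ and $G=G(\rho)$. We claim that
\be
\E\Var(g|x)\le\frac{1+1/\nu}{n}\;\E\,V(G).
\label{rev}
\ee
It suffices to treat real $g$. Let $M_t$ be the POVM element observed on copy $t$. The posterior is proportional to $(\det\rho)^\nu\prod_t\tr\rho M_t$, and the Hessian of its negative logarithm is the quadratic form
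\be
H[X]=\nu\,\|\rho^{-1/2}X\rho^{-1/2}\|_2^2+\sum_t\Big(\frac{\tr XM_t}{\tr\rho M_t}\Big)^2 .
\label{H}
\ee
With sums running over the last $n$ copies, define $\Xi$ by $G=n^{-1}\sum_tc_tM_t/\tr\rho M_t+\Xi$. The Cauchy--Schwarz inequality gives
\[
(\tr GX)^2\le\Big(n^{-2}\sum_tc_t^2+\nu^{-1}\|\rho^{1/2}\,\Xi\,\rho^{1/2}\|_2^2\Big)H[X],
\]
so the factor in parentheses bounds the integrand of~(\ref{BL}). Given $\rho$ and the earlier data, its first term has mean $V(G)/n$. Moreover, $\Xi$ is a centered average of $n$ independent terms, and $\|\rho^{1/2}M_y\rho^{1/2}\|_2=\tr\rho M_y$. The second term thus has mean at most $V(G)/(\nu n)$. This proves~(\ref{rev}).

We measure the quality of a basis by
\[
O_{ia}=|\langle u_i|e_a\rangle|^2,\qquad D_i=\sum_aO_{ia}\,\theta(i-a)\le d,\qquad \bar D=\frac1d\sum_i\E D_i .
\]
To improve the basis, measure $n$ copies with~(\ref{M}) and $\eta=1/2$, draw a state $\rho'$ from the posterior, as in Thompson sampling~\cite{thompson}, and adopt its ordered eigenbasis. Let $D_i'$ and $\bar D'$ refer to the new basis.

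By Schoenberg's theorem~\cite{schoenberg} there are Euclidean vectors $z_i$ with $|z_i-z_j|^2=\theta(i-j)$. For $g(\rho)=\sum_iz_i\otimes P_i$ we have $\|g(\rho)-g(\rho')\|_2^2=\sum_iD_i'$. Since $\rho$ and $\rho'$ are independent and identically distributed given the data, $d\bar D'=2\,\E\Var(g|x)$. By~(\ref{pert}),
\[
\partial_Xg=\sum_{i\ne j}\frac{z_i-z_j}{\lambda_i-\lambda_j}\otimes P_iXP_j .
\]
Apply~(\ref{rev}) to each component of $g$. The sum of the resulting values of $V$ does not depend on the orthonormal basis in which the components are taken, so at each $\rho$ we may use its eigenbasis. For $i\ne j$, Eq.~(\ref{V}) and subadditivity give $V(|u_j\rangle\langle u_i|)\le C\lambda_1[\theta(i-j)+D_i+D_j]$. Hence
\[
\bar D'\le\frac C{nd^2}\sum_{i\ne j}\E\,\frac{\chi\,\theta(i-j)\,[\theta(i-j)+D_i]}{(\lambda_i-\lambda_j)^2}.
\]
For each value $k$ of $|i-j|$ we use~(\ref{gaps}), H\"older's inequality with exponents $4/3$ and $4$, and the bound $d^{-1}\sum_i\E D_i^4\le d^3\bar D$. Since $\sum_{k<d}\theta(k)^2/k^2\le Cd$ and $\sum_{k<d}\theta(k)/k^2\le Cd^{1/10}$, the result is
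\be
\bar D'\le C\,\frac{d^3K}n\,\big(1+d^{-3/20}\bar D^{1/4}\big).
\label{rec}
\ee
Let $n\ge d^{5/2}K/8$ and start from any basis, so that $\bar D\le d$. One round gives $\bar D\le Cd^{3/5}$. A second round gives $\bar D\le Cd^3K/n$.

Now take $\eta\le1/4$ and $n=\lfloor\eta N\rfloor$, and perform these two rounds. In the third round measure the remaining $N-2n$ copies with~(\ref{M}) and parameter $\eta$. The gradient of $s_i$ is $P_i/(2s_i)$. Because $\rho_{ii}\le\lambda_i+\lambda_1(1-O_{ii})$ and $1-O_{ii}\le D_i$, we have $\sum_a\rho_{aa}O_{ia}^2\le\lambda_i+2\lambda_1D_i$. Also $\sum_{a,b}O_{ia}O_{ib}\,\theta(a-b)\le2D_i$. Therefore
\[
\frac{V(P_i)}{\lambda_i}\le\frac1{1-\eta}+\frac{C\chi D_i}\eta .
\]
By~(\ref{edge}), $d^{-1}\sum_i\E\chi D_i\le C_0\bar D+e^{-cd}$. Equations~(\ref{bayes}) and~(\ref{rev}) then give, whenever $\eta N\ge d^{5/2}K/4$,
\be
R^\locc\le\frac d{4N}\;\frac{1+1/\nu}{1-2\eta}\left(\frac1{1-\eta}+\frac{Cd^3K}{\eta^2N}+\frac{Ce^{-cd}}\eta\right).
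\label{up}
\ee
The choice $\eta=1/4$ proves the upper bound in ({\em iv}). If $d\to\infty$ and $N/(d^3K)\to\infty$, we take the limit at fixed $\eta$ and then let $\eta\to0$. In view of ({\em ii}), this proves the ``if'' part of ({\em iii}).

%%%%%%%%%
\medskip

It remains to show that no separable measurement does better. Refining a measurement cannot increase its optimal risk, so we may assume the form~(\ref{povm}). The posterior again has the Hessian~(\ref{H}), with $M_t=|v_t\rangle\langle v_t|$. Write $\rho_t=\langle v_t|\rho|v_t\rangle$ and $v_{tj}=\langle u_j|v_t\rangle$, and define
\[
T=\E\sum_t\sum_{j\ne k}\frac{\lambda_j|v_{tj}|^2|v_{tk}|^2}{\rho_t^2}.
\]
This measures the information collected about the off-diagonal entries of $\rho$ in its eigenbasis.

That information is lost to the spectrum, by the trade-off of Gill and Massar~\cite{gm}. Explicitly, the Fisher information in a traceless direction $X$ is the mean of $\sum_t\langle v_t|X|v_t\rangle^2/\rho_t^2$. A displacement $a$ of $s$ corresponds to $X=2\sum_js_ja_jP_j$. Summing over an orthonormal basis of $\mathbb R^d$ and removing the radial direction $a=s$, we get $I=4\,\E\sum_{t,j}\lambda_j|v_{tj}|^4/\rho_t^2-4N$. Taking the trace of $\int O(dx)=\openone$ against $\rho$ on all copies but one gives $\E\rho_t^{-1}=d$. Hence
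\be
I=4N(d-1)-4T,\qquad 0\le T\le Nd .
\label{GM}
\ee

A small $T$ has a price too. We shall prove that, for a suitable constant $C_1\ge1$, every separable protocol has
\be
R\ge c\,\frac{d^4K}{A^2},\qquad A=\frac Td+\sqrt{Nd^2K}+C_1d^{5/2}K .
\label{low}
\ee
The idea is that most off-diagonal entries remain uncertain by $A^{-1/2}$. In second-order perturbation theory about $d$ of them shift a given eigenvalue, each by $1/(A\gamma)$, and the total shift fluctuates by $\sqrt d/(A\gamma)$. The proof has four steps.

({\em a})~We start with an elementary anticoncentration bound, in the spirit of Ref.~\cite{cw}. Let $w$ have density $p$ on $\mathbb R^m$, with $m\ge64$, and let $a>0$. Let $\mathcal O$ be the set of centers of the closed balls of radius $r_0=\sqrt{m/a}$ on which $p$ is smooth and positive with $-\nabla^2\log p\le a$. Let $q$ be a real quadratic polynomial whose homogeneous quadratic part is at least $\beta|w|^2$, with $\beta>0$. Then, for $\delta>0$,
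\be
\Pr\big(w\in\mathcal O,\ |q(w)|\le\delta\big)\le2^{-m}+\frac{C\delta a}{\beta\sqrt m}.
\label{anti}
\ee

To see this, note that $p(w+h)+p(w-h)\ge2p(w)e^{-a|h|^2/2}$ for $w\in\mathcal O$ and $|h|\le r_0$. Integration over $h$ shows that $p(w)$ is at most $e^{m/2}$ divided by the volume of a ball of radius $r_0$. The points of $\mathcal O$ within $r_0/4$ of the minimizer $w_0$ of $q$ therefore have probability at most $e^{m/2}4^{-m}\le2^{-m}$.

For the other points, condition on the direction $\hat w$ of $w-w_0$. The distance $r=|w-w_0|$ has density $\tilde p(r)\propto r^{m-1}p(w_0+r\hat w)$. If $w\in\mathcal O$ and $r\ge r_0/4$, then $-(\log\tilde p)''\le65a$ within $a^{-1/2}\le r_0/8$ of $r$. The same symmetrization gives $\tilde p(r)\le C\sqrt a$. For $r\ge r_0/4$ the function $q$ increases along the ray with slope at least $\beta r_0/2$. So $|q|\le\delta$ confines $r$ to an interval of length at most $4\delta/(\beta r_0)$, and~(\ref{anti}) follows.

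({\em b})~Next we give the observer side information that locates the eigenvectors. Let $Y=\rho+\xi$, where $\xi$ is an independent Hermitian Gaussian matrix with density proportional to $e^{-A\tr\xi^2/2}$. Then $\E|\xi v|^2=d/A$ for unit $v$, and $\sqrt{d/A}\le\gamma d^{-1/4}$. Let $\mathcal E$ be the event that
\[
\chi\le C_0,\qquad\lambda_1-\lambda_d\le C_0\gamma,\qquad\|\xi\|\le3\sqrt{d/A},\qquad
\lambda_j-\lambda_k\ge2c_0\gamma\ \ \text{whenever } k-j\ge d/10 .
\]
For a small constant $c_0$ it has probability at least $0.99$. This follows from~(\ref{edge}), from the convergence $\|\xi\|\sqrt{A/d}\to2$ in probability~\cite{as}, and from Markov's inequality. For the last point, note that $(k-j)^3/(\lambda_j-\lambda_k)^2\le\sum_l(\lambda_l-\lambda_{l+1})^{-2}$, whose mean is at most $Cd^3/\gamma^2$ by~(\ref{gaps}).

Order the eigenvalues of $Y$ decreasingly. Let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $Y$ for the indices at most $d/2$ and above $3d/4$, respectively. If these two groups of eigenvalues are less than $c_0\gamma$ apart, set $\Pi_\pm=0$ instead. By Weyl's inequality this does not happen on $\mathcal E$. Since $(Y-\lambda_i)u_i=\xi u_i$, on $\mathcal E$ we also have
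\be
|(\openone-\Pi_-)u_i|\le\|\xi\|/(c_0\gamma)\le Cd^{-1/4}\qquad(i>7d/8).
\label{leak}
\ee
For unit vectors $v,v'$ it is always true that $c_0\gamma|\Pi_+v||\Pi_-v'|\le|(Y\otimes\openone-\openone\otimes Y)\,v\otimes v'|$. If $v$ and $v'$ do not depend on $\xi$, averaging over $\xi$ alone gives
\be
\E_\xi|\Pi_+v|^2|\Pi_-v'|^2\le\frac C{\gamma^2}\Big[\sum_{j,k}(\lambda_j-\lambda_k)^2|\langle u_j|v\rangle|^2|\langle u_k|v'\rangle|^2+\frac dA\Big].
\label{cross}
\ee

Put $\mathcal BX=\Pi_+X\Pi_-+\Pi_-X\Pi_+$ and reveal $\mathcal G=(x,Y,\rho-\mathcal B\rho)$. Given $\mathcal G$, the state ranges over a slice parallel to the range of $\mathcal B$. The negative logarithm of its density there has Hessian
\be
H[X]+A\|X\|_2^2 .
\label{HA}
\ee
Draw $\rho'$ from this conditional law, independently of $\rho$, and let $u_i'$ be its ordered eigenvectors. As $X$ runs over an orthonormal Hermitian basis of the range of $\mathcal B$, the numbers $|\langle u_i|X|u_j\rangle|^2$ add up to $|\Pi_+u_i|^2|\Pi_-u_j|^2+|\Pi_-u_i|^2|\Pi_+u_j|^2$. Equations~(\ref{BL}), (\ref{pert}), (\ref{cross}) and~(\ref{gaps}) thus yield
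\begin{align}
\frac1d\sum_i\E\big(1-|\langle u_i|u_i'\rangle|^2\big)
&=\frac1d\sum_i\E\Var(P_i|\mathcal G)
\le\frac C{dA}\sum_{i\ne j}\E\,\frac{|\Pi_+u_i|^2|\Pi_-u_j|^2}{(\lambda_i-\lambda_j)^2}\nonumber\\
&\le C\Big(\frac{d^2K}A+\frac{d^5K^2}{A^2}\Big)\le C\big(d^{-1/2}+C_1^{-2}\big).
\label{local}
\end{align}

From now on let $i$ be an independent index, uniform on $7d/8<i\le d$. Fix $C_1$ so large that, by~(\ref{local}), $|\langle u_i|u_i'\rangle|^2\ge0.9$ with probability at least $0.99$. When this holds together with $\mathcal E$, Eq.~(\ref{leak}) gives $|\langle u_i|\Pi_-u_i'\rangle|^2\ge1/2$. The unit vector $e=\Pi_-u_i'/|\Pi_-u_i'|$ is then well defined, and
\be
|\Pi_-u_i'|^2\ge\tfrac12,\qquad|\langle e|u_i\rangle|^2\ge\tfrac12 .
\label{overlap}
\ee

({\em c})~We now bound the information in the data about the entries that connect $e$ with the range of $\Pi_+$. Define
\[
Q_j=d^2\sum_t|\langle v_t|\Pi_-u_j'\rangle|^2\;\Pi_+|v_t\rangle\langle v_t|\Pi_+ .
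\]
Then $\sum_j\tr Q_j=d^2\sum_t|\Pi_+v_t|^2|\Pi_-v_t|^2$. The first two conditions in $\mathcal E$ do not involve $\xi$, and they imply $(\lambda_j-\lambda_k)^2/\gamma^2\le C\lambda_j/(d\rho_t^2)$. Using~(\ref{cross}) with $v=v'=v_t$, we obtain
\[
\E\Big[\sum_j\tr Q_j;\mathcal E\Big]\le Cd^2\Big(\frac Td+\frac{Nd^2K}A\Big)\le Cd^2A .
\]
For a suitable constant $C_2$, the probability that $\mathcal E$ holds and $\tr Q_i>C_2dA$ is therefore at most $0.01$.

Put
\be
\delta=c_1\frac{\sqrt d}{A\gamma}=c_1\frac{d\sqrt K}A\le c_1\Delta ,
\label{delta}
\ee
where $c_1\le1$ will be chosen small. By~(\ref{gaps}), the probability that another eigenvalue lies within $4\delta$ of $\lambda_i$ is at most $Cc_1^2\le0.01$. Let $\mathcal S$ be the event on which $\mathcal E$ and~(\ref{overlap}) hold, $\tr Q_i\le C_2dA$, and no other eigenvalue lies within $4\delta$ of $\lambda_i$. We have shown that $\Pr(\mathcal S)\ge0.96$.

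({\em d})~Let $z=\hat s_i^2$ be the estimate of $\lambda_i$, and let $\mathcal S'$ be the part of $\mathcal S$ where $|z-\lambda_i|\le\delta$. We show that $\mathcal S'$ is unlikely. Almost surely $\rho-z$ is invertible, because $\rho$ has a density given $x$. On $\mathcal S'$, Eq.~(\ref{overlap}) and the isolation of $\lambda_i$ give
\[
|\langle e|(\rho-z)^{-1}|e\rangle|\ge\frac1{2\delta}-\frac1{6\delta}=\frac1{3\delta}.
\]
Let $\rho_\perp$ be the compression of $\rho$ to $e^\perp$, and let $b$ be the component of $\rho e$ in $e^\perp$. The matrix element above equals $\det(\rho_\perp-z)/\det(\rho-z)$. So on $\mathcal S'$ the matrix $\rho_\perp-z$ is invertible, and the Schur complement formula gives
\be
|q|\le3\delta,\qquad q=\langle b|(\rho_\perp-z)^{-1}|b\rangle-\langle e|\rho|e\rangle+z .
\label{secular}
\ee

Let $W$ be the intersection of two subspaces of $e^\perp$. The first is spanned by the eigenvectors of $Q_i$ in the range of $\Pi_+$ with eigenvalue at most $8C_2A$. The second is spanned by the eigenvectors of $\rho_\perp$ with eigenvalue in $(z,z+2C_0\gamma]$. On $\mathcal S'$ the first has dimension at least $\lfloor d/2\rfloor-d/8$. By interlacing, the second has dimension at least $i-2$. The real dimension $m$ of $W$ then satisfies $2d/5\le m\le d$.

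Condition on $(\mathcal G,\rho',i)$. This fixes $e$, $Q_i$ and $z$, and leaves $\rho$ with its law given $\mathcal G$. The displacements $X_h=|h\rangle\langle e|+|e\rangle\langle h|$, with $h$ in the range of $\Pi_+$, belong to the range of $\mathcal B$. They change neither $\rho_\perp$ nor $\langle e|\rho|e\rangle$. Conditioning on $\rho$ modulo all of them therefore fixes $W$. Finally, condition on $\rho$ modulo the $X_h$ with $h\in W$. The only remaining variable is the component $w$ of $b$ in $W$, and its density is proportional to a restriction of the density given $\mathcal G$. We need only consider values of the conditioning variables for which $|\Pi_-u_i'|^2\ge1/2$, $m\ge2d/5$ and $\rho_\perp-z$ is invertible, since $\mathcal S'$ is impossible otherwise.

As a function of $w$, the quantity $q$ is a quadratic polynomial whose quadratic part is at least $|w|^2/(2C_0\gamma)$. At any state with all eigenvalues at least $1/(2C_0d)$, and for $h\in W$, the Hessian~(\ref{HA}) in the direction $X_h$ is at most
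\[
C\big(d^2K|h|^2+\langle h|Q_i|h\rangle+A|h|^2\big)\le C_3A|h|^2 ,
\]
where $C_3\ge1$ does not depend on $c_1$. On $\mathcal S'$ we have $\lambda_d\ge1/(C_0d)$. A displacement with $|h|\le\sqrt{m/(C_3A)}\le d^{-5/4}$ keeps all eigenvalues above $1/(2C_0d)$. Thus $\mathcal S'$ implies both~(\ref{secular}) and $w\in\mathcal O$, with $a=C_3A$. Applying~(\ref{anti}) and averaging over the conditioning, we find for small $c_1$
\[
\Pr(\mathcal S')\le2^{-2d/5}+\frac{C\delta A\gamma}{\sqrt d}=2^{-2d/5}+Cc_1\le0.1 .
\]
Consequently
\be
\Pr\big(\mathcal E,\ |\hat s_i^2-\lambda_i|>\delta\big)\ge0.8 .
\label{prob}
\ee
On this event $\lambda_i+\delta\le C/d$, so $|\hat s_i-s_i|\ge c\sqrt d\,\delta$. There are at least $d/8$ values of $i$, and~(\ref{loss}) gives $R\ge cd^2\delta^2$. This is~(\ref{low}).

The remaining statements now follow. For $N\ge d^{5/2}K$, Eq.~(\ref{GM}) gives $A\le CN$, so $R^\sepa\ge cd^4K/N^2$. Together with $R^\joint\ge cd/N$, this completes ({\em iv}).

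For the ``only if'' part of ({\em iii}), pass to a subsequence on which $N/(d^3K)$ is bounded, and take any separable protocols along it. Those with $R>d/N$ are worse than the joint optimum by a factor of at least $4-o(1)$. For the others,~(\ref{low}) forces $A\ge c\sqrt{d^3KN}$. The last two terms of $A$ are $o(\sqrt{d^3KN})$, because $d\to\infty$ and $N/(d^2K)\to\infty$. Hence $T\ge c'Nd$, with $c'\in(0,1)$ depending on $\kappa$ and on the bound for $N/(d^3K)$. Inserting~(\ref{GM}) and~(\ref{J}) into~(\ref{vt}), we obtain
\[
R\ge\frac{1-o(1)}{1-c'}\;\frac d{4N}.
\]
By ({\em ii}), the ratio in~(\ref{r3}) stays bounded away from one along the subsequence. This completes ({\em iii}).

%%%%%%%%%
\medskip

The gap is not produced by rare states or by the choice of fidelity. Equations~(\ref{delta}) and~(\ref{prob}) concern the eigenvalues themselves. For $N\ge d^{5/2}K$, any separable protocol misses a randomly chosen eigenvalue in the lowest eighth of the spectrum by at least $cd\sqrt K/N$, with probability at least $0.8$. By~(\ref{jointup}), the typical error of the joint protocol is at most of order $(dN)^{-1/2}$. These two scales meet at $N\sim d^3K$.

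To summarize, the conclusion of Ref.~\cite{bagan} holds in every fixed dimension and for every unitarily invariant prior. For random induced states of growing dimension, once the data dominate the prior, it holds exactly when $N\gg d^3K$. For $d^{5/2}K\le N\le d^3K$ a quantum memory reduces the infidelity by a factor of order $d^3K/N$.

Some questions remain open. Statements ({\em ii})--({\em iv}) use the bounded condition number that comes with $K\ge\kappa d$. They do not cover the Hilbert--Schmidt prior $K=d$, which we have treated only in fixed dimension. For $N<d^{5/2}K$, Eq.~(\ref{low}) gives $1-F^\sepa\ge c/(dK)$, but we have no matching protocol. Nor have we computed the limiting ratio of the infidelities when $N/(d^3K)$ tends to a positive constant. Our protocol samples from a posterior and is designed for its analysis, and a simpler rule with the same performance would be useful in the laboratory.

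\end{document}
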